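# Optimal Junction Trees for Convex Costs, and Nearly Optimal Join Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a triangulated graph with $N$ cliques, Jensen and Jensen (1994) find a junction tree of minimal total link cost in time quadratic in $N$. We strengthen this result in two ways. First, when the cost of a link is the work done at its two ends, we find the optimum in time linear in the total table size. We can also add an arbitrary convex function of the degree of each clique, and still find the exact optimum in almost linear time. This covers the Shafer–Shenoy cost and bounds on the degrees. Second, we optimize over all trees on which messages can be passed, with arbitrary sets of variables as nodes. The best junction tree may miss this optimum by a factor of order $N$. We come within $O(\log^2 N)$ in quasi-polynomial time, and we show that a factor $o(\log N)$ is $\mathcal{NP}$-hard.

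## 1 INTRODUCTION

Propagation in a junction tree takes as input

- a connected triangulated graph $G$, whose nodes are variables with at least two states each;
- a table for each (maximal) clique of $G$.

Let $q(A)$ be the number of configurations of a set $A$ of variables. We write $N\ge 2$ for the number of cliques, $w$ for the largest number of variables in a clique, and $M=\sum_U q(U)$ for the total size of the clique tables. A *junction tree* is a tree over the cliques in which the cliques containing any one variable form a subtree. The *label* of a link is the intersection of its ends.

The work of a propagation depends on the tree $T$. Up to constant factors (see Pasteris, 2013),

- the *Hugin* architecture costs $H(T)=\sum_U \deg(U)\,q(U)$;
- the *Shafer–Shenoy* architecture, which forms each message separately from the incoming ones, costs $\sum_U \deg(U)^2 q(U)$.

Jensen and Jensen (1994, Theorem 2) minimize any sum of link costs, and hence $H$, by breaking ties in Kruskal's algorithm. Their method examines all pairs of intersecting cliques. It does not apply to the Shafer–Shenoy cost, which is not a sum over links. One measure depending on the degrees, the number of leaves, was later minimized in cubic time by Habib and Stacho (2009).

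Sections 2 and 3 treat all these measures by one algorithm. The Hugin optimum is found in time $O(M)$, and in time $O(N)$ when $w$ is bounded. The Shafer–Shenoy optimum is found in time $M^{1+o(1)}$, and also in time polynomial in the size of $G$. We know of no earlier polynomial algorithm for this cost, or for prescribed bounds on the degrees.

A tree may become cheaper if it has nodes other than the cliques. Jensen and Jensen (1994, Theorem 3) optimize over *Almond trees*, where the extra nodes are the separators. The binary join trees of Shenoy (1997) use further sets, chosen heuristically. In Section 4 we allow arbitrary sets. Optimal junction trees and optimal Almond trees may then be a factor $\Omega(N)$ too expensive. We reach $O(\log^2N)$ in time $N^{O(\log w)}$, and $O(N^\varepsilon)$ in time polynomial in $M$. The comparison is with trees only: architectures that transform the tables by subtraction and division (Pasteris, 2013) are outside it.

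Section 5 shows what prevents further improvement.

## 2 JUNCTION TREES AND FLOWS

We assume that the cliques and some junction tree $T_0$ are given. They can be found in time linear in the size of $G$ (Tarjan and Yannakakis, 1984). Logarithms are to base 2, and $h=\lceil\log N\rceil$.

**Definition 1** For a set $S$ of variables, let $\mathcal C_S$ be the set of cliques containing $S$. Call two of them related if their intersection is strictly larger than $S$. The connected components of this relation are the *blocks* of $S$. If $S$ has $m_S+1\ge2$ blocks, it is a *separator*. An *incidence* is a pair $(U,S)$ where $S$ is a separator and $U\in\mathcal C_S$.

Cliques in different blocks of $S$ intersect exactly in $S$. The following description is known (Ho and Lee, 1989; Hofer-Temmel and Lehner, 2018). We include a short proof.

**Lemma 1** *The junction trees are exactly the graphs obtained by choosing, independently for each separator $S$, a set of $m_S$ links within $\mathcal C_S$ that forms a spanning tree on the blocks of $S$.*

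*Proof:* In a junction tree, $\mathcal C_S$ is a subtree. Related cliques are joined by a path whose labels strictly contain $S$, and the ends of a link with such a label are related. So the blocks are the pieces into which this subtree falls when the links labelled $S$ are removed. Thus the tree has the stated form, and $\sum_S m_S=N-1$.

Conversely, let $T$ have the stated form. We show that $\mathcal C_S$ induces a connected subgraph of $T$ whenever it is nonempty, by downward induction on $|S|$. Related cliques $U,V$ are connected within $\mathcal C_{U\cap V}\subseteq\mathcal C_S$, so each block is connected. If there are several blocks, the links chosen for $S$ connect them. Taking $S=\emptyset$, we see that $T$ is connected, and since it has $N-1$ links it is a tree. Taking $S$ to be a single variable gives the junction tree property. ∎

From now on a block means a pair $(S,K)$, where $S$ is a separator and $K$ is one of its blocks. There are $\sum_S(m_S+1)\le 2N-2$ blocks.

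The *attachment vector* of a junction tree gives, for each incidence, the number $d(U,S)$ of links at $U$ with label $S$. It corresponds to the token assignments that Habib and Stacho (2009) improve along augmenting paths. We describe all attachment vectors at once.

**Definition 2** The *attachment network* has the cliques as receivers, and two kinds of sources:

- each block $(S,K)$ supplies one unit and has an arc to every clique in $K$;
- each separator $S$ supplies $m_S-1$ units and has an arc to every clique in $\mathcal C_S$.

A *flow* sends out all supplies. The *load* of a clique is the amount it receives.

**Theorem 1** *A vector $d$ is the attachment vector of a junction tree if and only if, in some integral flow, the sources belonging to $S$ send $d(U,S)$ units to $U$ for every incidence. Given the flow, such a tree can be built in time linear in the size of the network.*

*Proof:* A non-negative integer vector comes from an integral flow exactly when
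$$\sum_{U\in\mathcal C_S}d(U,S)=2m_S,\qquad \sum_{U\in K}d(U,S)\ge1$$
for all separators and blocks. By Lemma 1, attachment vectors satisfy these conditions.

Suppose they hold, and fix $S$. Give each $U$ a total of $d(U,S)$ link ends. While more than two blocks have unused ends, link a block with exactly one unused end to a block with at least two. Such blocks exist, since $r$ remaining blocks always hold $2r-2$ ends. Finally link the last two blocks. This gives a spanning tree on the blocks, and Lemma 1 applies. ∎

In particular, the loads are the degrees of the tree. Put
$$L=\min\Big\{\sum_U2^{|U|},\;N^2w\Big\}.$$
Then $L\le M$, and $L=O(N)$ when $w$ is bounded.

**Lemma 2** *The attachment network has $O(L)$ arcs and can be built in time $O(L)$.*

*Proof:* There are two arcs per incidence. Testing each label of $T_0$ against each clique lists the incidences in time $O(N^2w)$.

For the other bound, root $T_0$ and give each clique an array indexed by its subsets. Fill the arrays with identifiers from the root downwards. A subset contained in the parent clique copies its identifier from there, and any other subset gets a new one. In Gray code order this takes constant amortized time per subset. Since the cliques containing a set form a subtree, two entries get the same identifier exactly when they represent the same set. Mark the identifiers of the labels and scan the arrays to list the incidences.

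In both cases the blocks are found in a downward pass. For an incidence $(V,S)$, the clique $V$ joins the block of its parent if the parent contains $S$ and their link is not labelled $S$. Otherwise $V$ starts a new block. ∎

## 3 OPTIMAL JUNCTION TREES

A message is marginalized in one clique and absorbed in another. Each operation involves the separator and only one of the two cliques. We therefore consider costs of the form
$$C(T)=\sum_{(U,V)\in T}\big[c(U,U\cap V)+c(V,U\cap V)\big]+\sum_U f_U(\deg U).\tag{1}$$
The numbers $c(U,S)$ are arbitrary, and each $f_U$ is convex on $\{1,\dots,N-1\}$. We assume that their values are available in constant time.

**Example 1** Let the cliques be $\{x,z_i\}$ for $i=1,\dots,N$, where $x$ and $z_1$ have two states and the other variables have three. Every tree over the cliques is a junction tree. Kruskal's algorithm is given $\binom N2$ links, and for the Hugin cost it returns the star around $\{x,z_1\}$. The Shafer–Shenoy cost of this star is at least $4(N-1)^2$, whereas a path costs at most $24N$.

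**Theorem 2** *A junction tree minimizing (1) can be constructed*

*(a) in $O(L)$ operations if all $f_U$ vanish;*

*(b) in time $L^{1+o(1)}\log^2W$ in general, if the values of $c$ and the $f_U$ are integers of absolute value at most $W$, where $W\ge2$.*

Give each arc from a source belonging to $S$ into $U$ the unit cost $c(U,S)$, and charge $f_U$ on the load of $U$. By Theorem 1, we need an integral flow $x$ of minimal cost $C(x)$.

We use the following result of van den Brand et al. (2023). Consider a network with $m$ arcs, integral demands and capacities bounded by $B_1\ge2$, and integral linear costs bounded in absolute value by $B_2\ge2$. An integral flow of minimal cost can be found deterministically in time $m^{1+o(1)}\log B_1\log B_2$.

Representing each $f_U$ by one arc per unit of load would take about $N^2$ arcs. Instead we keep $f_U$ accurate only near the current load, in the spirit of iterative refinement (Adil et al., 2019).

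**Algorithm 1**

(1) Let $x$ be any integral flow.

(2) Repeat the following $\lceil\log(6NW)\rceil$ times.

- For each $U$ with load $d_U$, let $D_U$ consist of $d_U$ and those numbers $d_U\pm2^j$, $j\ge0$, that lie in $[1,N-1]$.
- Let $g_U$ be the piecewise linear interpolation of $f_U$ at the points of $D_U$.
- Replace $x$ by an integral flow of minimal cost, with $g_U$ in place of $f_U$ and with the load of $U$ restricted to $[\min D_U,\max D_U]$.

(3) Turn $x$ into a junction tree by Theorem 1.

*Proof of Theorem 2:* In case (a) the sources do not interact. Each sends its supply along its cheapest arc.

In case (b), each $g_U$ is convex, and $g_U\ge f_U$ at the integers of its domain. The problem in step (2) is a linear flow problem. Give $U$ the demand $\min D_U$. For each piece of $g_U$, add an arc from $U$ to a common sink, with the length of the piece as capacity and its slope as cost. The sink demands the remaining supply. The lengths are powers of two below $N$, so multiplying all costs by $2^h$ makes them integral. The network has $O(L+N\log N)$ arcs, and its best integral flow is also optimal among fractional flows.

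Let $x^*$ be an optimal integral flow for $C$, with loads $d_U^*$. We claim that $(d_U+d_U^*)/2$ is in the domain of $g_U$, and that
$$g_U\Big(\frac{d_U+d_U^*}{2}\Big)\le\frac{f_U(d_U)+f_U(d_U^*)}2.\tag{2}$$
This is clear if $d_U=d_U^*$. Otherwise, let $e$ be the point of $D_U$ between $d_U$ and $d_U^*$, ends included, that is farthest from $d_U$. It lies at least halfway to $d_U^*$. At both $d_U$ and $e$ the function $g_U$ equals $f_U$, so there it lies on or below the chord of $f_U$ from $d_U$ to $d_U^*$. By convexity the same holds between $d_U$ and $e$. This proves (2).

Hence $(x+x^*)/2$ is feasible in step (2), with modified cost at most $(C(x)+C(x^*))/2$. As $g_U\ge f_U$, the new flow $x'$ satisfies
$$C(x')-C(x^*)\le\tfrac12\big(C(x)-C(x^*)\big).$$
The difference is an integer and is initially less than $6NW$, so it ends at zero. Each round takes time $L^{1+o(1)}\log W$. ∎

**Corollary 1** *A junction tree of minimal Hugin cost can be found in time $O(M)$, and one of minimal Shafer–Shenoy cost in time $M^{1+o(1)}$. Within the latter time we can also minimize either cost when each degree is confined to a prescribed interval, or report that no such tree exists.*

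*Proof:* For the Hugin cost take $c(U,S)=q(U)$. For the Shafer–Shenoy cost take $f_U(d)=d^2q(U)$. In both cases $W=N^2M\le M^3$ will do. To confine a degree to an interval with integer ends, add to $f_U(d)$ the distance from $d$ to the interval, multiplied by $6NW$. This term is convex, and any violation outweighs the difference in cost between two trees. ∎

**Remark 1** Binary search on a common degree bound gives a junction tree of smallest maximum degree. The choice $f_U(d)=\max(0,d-2)$ gives the problem of Habib and Stacho (2009), since the sum of these terms is the number of leaves minus two.

## 4 JOIN TREES

**Definition 3** A *join tree* for $G$ is a tree with at least one link, whose nodes carry arbitrary sets of variables, such that

- every clique is contained in some node;
- the nodes containing any one variable form a subtree.

Its cost is $H(T)=\sum_A\deg(A)\,q(A)$, and $H^*$ is the least cost of a join tree.

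These are the tree decompositions of $G$. They include Almond trees, binary join trees, and junction trees obtained after adding further links to $G$.

We shall use one family of graphs several times. Let $S_1,\dots,S_k$ be nonempty proper subsets of $U$. The *star graph* consists of a complete graph on $U$ and, for each $i$, a new binary variable $z_i$ adjacent to $S_i$. Its cliques are $U$ and the sets $V_i=S_i\cup\{z_i\}$, and the star around $U$ is a junction tree. If the $S_i$ are pairwise incomparable, each lies in only two cliques, so there is no other junction tree.

**Example 2** Let $U$ consist of $3h$ binary variables, and let $X\subset U$ contain $2h$ of them. Take $N-1$ distinct $h$-element subsets of $X$ as the $S_i$. In the junction tree and in the Almond tree, $U$ has degree $N-1$. On the other hand, linking all cliques to one new node $X$ costs at most $3q(U)$. The ratio is at least $(N-1)/3$, although $M=O(N^3)$.

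**Theorem 3** *For each integer $\ell\ge1$ there is a randomized algorithm that, with probability at least $1/2$, returns a join tree of cost*
$$O\big(\ell\,N^{1/\ell}\log N\big)\,H^*.$$
*Its running time is polynomial in $\ell$, the input size, and $\min\{M\ell^h,\;N(2w+1)^h\}$.*

With $\ell=h$ the factor is $O(\log^2N)$, and the time is $N^{O(\log w)}$ up to a polynomial in the input size. With $\ell=\lceil2/\varepsilon\rceil$ for fixed $\varepsilon>0$, the factor is $O(N^\varepsilon)$ and the time is polynomial in $M$.

The main step is to replace the subtree condition by a separate requirement for each block. The result is a Steiner problem among subsets. Related problems occur when several aggregates are computed from a single database table (Chen and Narasayya, 2005).

**Definition 4** A *supply forest* is a rooted forest of sets in which the roots are the cliques and each child is a proper subset of its parent. In addition, every block $(S,K)$ is *served* by one node, which contains $S$ and has its root in $K$. The cost of the forest is
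$$\sum_{B\text{ not a root}}q(\text{parent of }B)\;+\sum_{(S,K)}q(\text{node serving }(S,K)).$$

**Lemma 3** *A supply forest of cost $F$ yields a join tree of cost at most $2F$.*

*Proof:* Add a node for each separator $S$, and link it to the nodes serving the blocks of $S$. The roots of these nodes are one clique from each block of $S$. By Lemma 1, some junction tree $T$ has all its links with label $S$ among these roots, for every $S$.

The two ends of such a link are joined in the new graph by a path through the node $S$, and all nodes on this path contain $S$. So the new graph is connected. If there are $s$ separators, we have added $s$ nodes and $N-1+s$ links to a forest with $N$ components. Hence the new graph is a tree.

A node containing a variable $v$ is joined to a root through nodes containing $v$. The roots containing $v$ are connected in $T$ by links whose labels contain $v$, and thus by paths of nodes containing $v$ in the new tree. So we have a join tree. Each link contributes at most twice the table size of its larger end, and these sizes sum to $F$. ∎

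For the converse we must handle nodes that are not complete in $G$. Write $G[A]$ for the subgraph induced by $A$. It is triangulated, but may be disconnected, in which case we allow empty labels in its junction trees.

**Lemma 4** *For nonempty $A$, the cliques of $G[A]$ have total table size at most $q(A)$, and $G[A]$ has a junction tree $J_A$ with $H(J_A)\le2q(A)$. Consequently $M\le H^*$.*

*Proof:* Root a junction tree $J_A$, and list its cliques $Q_1,\dots,Q_r$ with parents first. Put $A_i=Q_1\cup\dots\cup Q_i$. For $i\ge2$, the set $Q_i\cap A_{i-1}$ lies in the parent of $Q_i$, so $Q_i\not\subseteq A_{i-1}$. Also $Q_1\not\subseteq Q_i$. Thus $A_{i-1}$ and $Q_i$ are both proper subsets of $A_i$, and
$$q(A_{i-1})\le q(A_i)/2,\qquad q(Q_i)\le q(A_i)/2.$$
The first claim follows by induction. The link from $Q_i$ to its parent contributes at most $q(A_i)$ to $H(J_A)$, and these numbers sum to at most $2q(A)$.

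Finally, in any join tree every clique of $G$ is a clique of $G[A]$ for some node $A$, and every node has degree at least one. ∎

**Lemma 5** *Every join tree $T$ yields a supply forest of cost at most $4H(T)$.*

*Proof:* We charge the cost to objects of two kinds.

- A *triple* $(A,B,P)$ consists of adjacent nodes $A,B$ of $T$ and a clique $P$ of $G[A]$.
- An *end* consists of a node $A$, a link of $J_A$, and one endpoint $P$ of that link.

Each object has value $q(P)$. By Lemma 4, the triples have total value at most $H(T)$, and the ends at most $2H(T)$.

The nodes of the forest are the distinct sets occurring as a clique of $G[A]$ for some nonempty node $A$ of $T$. They include the cliques of $G$. Let $Q$ be any other such set, and choose a clique $U\supsetneq Q$ of $G$. Walk in $T$ from a node in which $Q$ is a clique to a node containing $U$. All nodes on the way contain $Q$. So there are adjacent nodes $B,A$ such that $Q$ is a clique of $G[B]$ but is properly contained in a clique $P$ of $G[A]$. Since $P\cap B$ is complete, $P\cap B=Q$. Make $P$ the parent of $Q$, and charge $(A,B,P)$. The triple determines $Q$, so it is charged at most once in this way.

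Next fix a block $(S,K)$. If $P\supsetneq S$ is complete, all cliques of $G$ containing $P$ lie in one block of $S$. We say that $P$ *belongs* to that block. A forest node belonging to $K$ may serve $(S,K)$, because its root contains it. Say that a node $A$ of $T$ *sees* a block of $S$ if some clique of $G[A]$ belongs to it. Every block of $S$ is seen by some node.

Suppose that some $A$ sees both $K$ and another block of $S$. Consider the path in $J_A$ between the two witnessing cliques. All cliques on it contain $S$, and they do so properly, since $S$ is not a clique of $G[A]$. So the path has adjacent cliques $P,P'$ such that $P$ belongs to $K$ and $P'$ belongs to another block. Then $P\cap P'=S$. Let $P$ serve $(S,K)$, and charge this end.

Otherwise, walk in $T$ from a node seeing $K$ to a node seeing another block of $S$. All nodes on the way contain $S$, and the last does not see $K$. So there are adjacent nodes $A,B$ such that a clique $P$ of $G[A]$ belongs to $K$, while $B$ does not see $K$. Then $P\cap B=S$, for otherwise a clique of $G[B]$ containing $P\cap B$ would belong to $K$. Let $P$ serve $(S,K)$, and charge $(A,B,P)$.

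In both cases the object charged determines $S$, and then $P$ determines $K$. Altogether each triple is charged at most twice and each end at most once. ∎

Approximation algorithms for directed Steiner trees begin by reducing the height (Zelikovsky, 1997). Here the reduction is particularly cheap, because removing a variable at least halves a table.

**Lemma 6** *Let $\lambda=N^{1/\ell}$. There is a supply forest of cost at most $10\lambda H^*$ and height at most $\ell$, in which every node lacks at most $h$ variables of its root.*

*Proof:* Take a forest of cost at most $4H^*$, and subdivide its links so that each removes one variable. By a geometric sum, the cost is now at most $8H^*$.

Define the *level* of a node $A$ with root $U$ as
$$\min\big\{\ell,\ \lfloor\log_\lambda(q(U)/q(A))\rfloor\big\}.$$
Keep the roots and the nodes whose level exceeds that of their parent. Let $\bar A$ be the nearest kept ancestor of $A$, possibly $A$ itself. It has the same level as $A$. Attach each kept child of $A$ to $\bar A$, and let $\bar A$ serve the blocks that $A$ served. The new forest has height at most $\ell$.

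If $A$ has level below $\ell$, then $q(\bar A)\le\lambda q(A)$. If it has level $\ell$, it has no kept child, and $q(\bar A)\le M/N$. There are fewer than $2N$ blocks, so the new cost is at most $8\lambda H^*+2M\le10\lambda H^*$.

The former parent of a kept node has level below $\ell$, so its table is larger than $q(U)/N$. It therefore lacks fewer than $\log N$ variables of $U$, and the kept node lacks at most $h$. ∎

We now unfold all such forests into one tree, and apply the group Steiner rounding of Garg et al. (2000). The analysis in terms of height is also known; compare Rothvoß (2011).

**Algorithm 2**

(1) Form a tree with a top node of weight zero and one node for each chain
$$U=A_0\supsetneq A_1\supsetneq\dots\supsetneq A_j,\qquad j\le\ell,\quad|U\setminus A_j|\le h,$$
where $U$ is a clique. A chain with $j=0$ is a child of the top node and has weight zero. Any other chain is a child of the chain $A_0,\dots,A_{j-1}$ and has weight $q(A_{j-1})$.

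(2) For each chain and each block $(S,K)$ with $U\in K$ and $S\subseteq A_j$, give the chain a leaf child of weight $q(A_j)$. The leaves made for one block form a *group*.

(3) Minimize $\sum_u \mathrm{weight}(u)\,y_u$ over $y\ge0$, subject to the following constraints. The top node has value 1, and no child has a larger value than its parent. For each group, the values of its leaves sum to 1, and those below any node $u$ sum to at most $y_u$.

(4) Select the top node. Select each child $u$ of a selected node $p$ independently with probability $y_u/y_p$. Take the union of $R=\lceil(\ell+3)\ln(8N)\rceil$ independent selections.

(5) If every group is met, the selected chains and one selected leaf per group describe a supply forest, after any missing roots are added. Apply Lemma 3.

*Proof of Theorem 3:* A chain from $U$ is determined by its last set and by the step at which each missing variable is removed. So there are at most $M\ell^h$ chains. A chain is also determined by $U$ and a list of at most $h$ removed variables, with a mark where each step ends. So there are at most $N(2w+1)^h$ chains. Each has fewer than $2N$ leaves, which gives the running time.

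The forest of Lemma 6 gives a feasible 0–1 solution in step (3), so the optimum is at most $10\lambda H^*$. One selection contains $u$ with probability $y_u$. By Markov's inequality, the weight of the union exceeds $40R\lambda H^*$ with probability at most $1/4$.

Let $Z$ count the leaves of a fixed group in one selection, and ignore nodes of value zero. Then $E[Z]=1$. Leaves $a,b$ with lowest common ancestor $u$ are both selected with probability $y_ay_b/y_u$. A leaf has at most $\ell+3$ ancestors, counting itself. With $a,b$ ranging over the group,
$$E[Z^2]\le\sum_a y_a\sum_{u\text{ ancestor of }a}\frac1{y_u}\sum_{b\text{ at or below }u}y_b\le\ell+3.$$
Hence $P(Z>0)\ge E[Z]^2/E[Z^2]\ge1/(\ell+3)$. The probability that some group is missed in all $R$ selections is at most $2N/(8N)=1/4$.

With probability at least $1/2$ we thus obtain a join tree of cost at most $80R\lambda H^*$. ∎

**Remark 2** A node of degree $d>3$ can be replaced by a path of $d-2$ copies of degree three. This at most triples $H$. The Shafer–Shenoy cost of the resulting tree is at most three times its Hugin cost, and for no join tree is it below $H^*$. So Theorem 3 holds for the Shafer–Shenoy cost as well, with a binary join tree as output.

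## 5 THE NECESSITY OF THE RESTRICTIONS

Theorem 2 asks that link costs split between the two ends and that degree costs be convex. Its running time is linear in $N$ only for small cliques. Theorem 3 gives only an approximation. We consider these restrictions in turn.

For arbitrary link costs, the quadratic bound of Jensen and Jensen cannot be improved: in Example 1, any link whose cost has not been read might be by far the cheapest.

**Theorem 4**

*(a) With arbitrary link costs and convex degree costs, finding an optimal junction tree is $\mathcal{NP}$-hard, even for $w=2$.*

*(b) Minimizing (1) with concave $f_U$ is $\mathcal{NP}$-hard, even for $c=0$.*

*(c) Under the Strong Exponential Time Hypothesis, there is no $\varepsilon>0$ for which a junction tree of minimal Hugin cost can be found in time $N^{2-\varepsilon}2^{o(w)}$.*

*(d) For some $\delta>0$, it is $\mathcal{NP}$-hard to find a join tree of cost at most $(\delta\log N)H^*$, given $G$ and the numbers of states.*

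*Proof:* (a) Identify the cliques of Example 1 with the vertices of a given graph. Let a link cost 0 if it is an edge of that graph and 1 otherwise, and put $f_U(d)=\max(0,d-2)$. The trees of cost zero are the Hamiltonian paths.

(b) Take a set cover instance consisting of distinct triples whose union is $U$, where $|U|>3$. Form the star graph whose sets $S_i$ are the triples and the singletons. By Lemma 1, the clique of each triple must be linked to $U$. The clique of each singleton is linked, independently, to $U$ or to the clique of a triple containing it. Put $f_U(d)=2d$, and use $\min(d,2)$ for all other cliques. Up to an additive constant, the cost is the number of triples used plus twice the number of singletons linked to $U$. Its minimum is the size of a smallest cover.

(c) We adapt the reduction that Leitert (2021) used for uniqueness of join trees. The hypothesis implies that for every $\eta>0$ there is a constant $a$ for which the following problem cannot be solved in time $O(n^{2-\eta})$ (Williams, 2005). Given two families $\mathcal A,\mathcal B$, each of $n$ subsets of a set $X$ of size $\lceil a\log n\rceil$, decide whether $A\subseteq B$ for some $A\in\mathcal A$ and $B\in\mathcal B$.

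Let $U$ consist of three disjoint copies $X,X',X''$, all variables being binary. Form the star graph with the sets
$$S_A=A\cup(X\setminus A)',\qquad S_B=B\cup X'\cup(X\setminus B)''.$$
The $S_A$ have size $|X|$, and the $S_B$ have size $2|X|$. So the only containments are $S_A\subset S_B$ for $A\subseteq B$. If there is none, the star is the only junction tree. If there is one, the clique of $S_A$ can be moved from $U$ to the smaller clique of $S_B$, and the star is not optimal. Since $N=2n+1$ and $w=O(\log n)$, the supposed algorithm would solve the problem in time $n^{2-\varepsilon+o(1)}$. Take $\eta=\varepsilon/2$.

(d) Let $Z_1,\dots,Z_m$ cover $\{1,\dots,k\}$, where $k\ge2$, and let $\tau$ be the size of a smallest subcover. Let $U=\{x_0,\dots,x_m\}$ consist of variables with $k$ states. Form the star graph with
$$S_i=U\setminus\{x_j: j\ge1,\ i\in Z_j\},\qquad i=1,\dots,k.$$

Give $U$ a child $U\setminus\{x_j\}$ for each $Z_j$ in a smallest cover. These children can serve all blocks containing $U$. Any other block can be served by one of its own cliques. There are at most $2k$ blocks, and each is served at cost at most $2q(U)/k$. By Lemma 3,
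$$H^*\le2(\tau+4)q(U)\le10\tau q(U).$$

Conversely, take a supply forest of cost at most $4H^*$. For each child of $U$, mark one variable that it lacks. For each block $(S,K)$ served by $U$ itself, mark one variable of $U\setminus S$. Each mark accounts for a term $q(U)$ of the cost. If $S$ is maximal among the $S_i$, then $\{U\}$ is a block of $S$. This block is served in the tree rooted at $U$, so $S$ lacks a marked variable. Hence every $S_i$ lacks a marked variable, and the marks describe a cover. Thus $\tau\le4H^*/q(U)$.

A join tree within a factor $\rho$ of $H^*$ therefore determines $\tau$ within a factor $40\rho$. Approximating $\tau$ within $\frac12\ln k$ is $\mathcal{NP}$-hard (Dinur and Steurer, 2014), and $N=k+1$. ∎

Two questions remain open. There is a factor $\log N$ between Theorem 3 and Theorem 4(d). Also, the tables in the last reduction are exponentially large, and we do not know the best factor attainable in time polynomial in $M$.

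## References

Adil, D., Kyng, R., Peng, R., and Sachdeva, S. (2019). Iterative refinement for $\ell_p$-norm regression. *Proc. SODA*.

van den Brand, J., Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S., and Sidford, A. (2023). A deterministic almost-linear time algorithm for minimum-cost flow. *Proc. FOCS*.

Chen, Z. and Narasayya, V. (2005). Efficient computation of multiple group by queries. *Proc. SIGMOD*.

Dinur, I. and Steurer, D. (2014). Analytical approach to parallel repetition. *Proc. STOC*.

Garg, N., Konjevod, G., and Ravi, R. (2000). A polylogarithmic approximation algorithm for the group Steiner tree problem. *Journal of Algorithms* 37.

Habib, M. and Stacho, J. (2009). Polynomial-time algorithm for the leafage of chordal graphs. *Proc. ESA*.

Ho, C.-W. and Lee, R. C. T. (1989). Counting clique trees and computing perfect elimination schemes in parallel. *Information Processing Letters* 31.

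Hofer-Temmel, C. and Lehner, F. (2018). Clique trees of infinite locally finite chordal graphs. *Electronic Journal of Combinatorics* 25(2).

Jensen, F. V. and Jensen, F. (1994). Optimal junction trees. *Proc. UAI*, 360–366. arXiv:1302.6823.

Leitert, A. (2021). Computing the union join and subset graph of acyclic hypergraphs in subquadratic time. arXiv:2104.06636.

Pasteris, S. (2013). A time and space efficient junction tree architecture. arXiv:1308.0187.

Rothvoß, T. (2011). Directed Steiner tree and the Lasserre hierarchy. arXiv:1111.5473.

Shenoy, P. P. (1997). Binary join trees for computing marginals in the Shenoy–Shafer architecture. *International Journal of Approximate Reasoning* 17.

Tarjan, R. E. and Yannakakis, M. (1984). Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing* 13.

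Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science* 348.

Zelikovsky, A. (1997). A series of approximation algorithms for the acyclic directed Steiner tree problem. *Algorithmica* 18.
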